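\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\la}{\leftarrow}
\newcommand{\ra}{\rightarrow}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Type}{\mathit{Type}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large\bf A Direct Proof of the Undecidability of\\[2pt]
Third Order Pattern Matching\\[4pt]
in Calculi with Dependent Types}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Summary}: We give a short proof of Dowek's theorem that third
order pattern matching is undecidable in the four calculi of the cube that have
dependent types. Post's correspondence problem is reduced directly to equations
in a single unknown, without using any undecidability result about unification.
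The same construction gives the fourth order result of Bezem and Springintveld
for the calculi that have both polymorphism and type constructors.

\section*{Abridged Version}

Dowek \cite{Dowek91} proved that third order matching is undecidable in every
calculus of the cube with dependent types. His proof rests on the unsolvability
of Hilbert's tenth problem and on Goldfarb's encoding of arithmetic in second
order unification \cite{Goldfarb}. It carries that encoding over to the cube,
and then reduces unification to matching.

We go in one step from Post's problem to matching. Given pairs of words
$(u_i,v_i)$, consider the clauses
$$Q(x,x)\qquad\qquad Q(u_i x,v_i y)\ra Q(x,y).$$
The Post problem is solvable exactly when these clauses prove some $Q(u_j,v_j)$.
We take one unknown $f$, whose type says that the clauses imply this goal. That
is not yet enough, because a solution of a matching problem may introduce new
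variables of any type, and so may assume what it ought to prove. We therefore
write $Q(x,y)$ as $(P~(h~x~y))$, where $h$ is an argument of $f$. When $h$ is a
constant function, all these atoms become the same type. The first clause can
then be proved by a constant $c$, and the others by the identity. Our equation
says that $f$, applied to these trivial proofs, returns $c$. A derivation that
starts from a new variable fails this test, because the variable is still there
after the evaluation.

The ingredients are known. The device of placing a bound variable $h$ under $P$
and instantiating it by a constant function is from \cite{Dowek91}, where it
serves to express one equality. The clauses are those of Floyd's proof of the
undecidability of first order logic (see \cite{Manna}), read backwards. For the
related undecidability of inhabitation with dependent types, see \cite{BS}.
Words are coded as in Huet's proof for third order unification \cite{Huet}.
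Controlling the shape of a term by applying it to identity functions is a
technique used in \cite{Dowek93a,Dowek93b}. Prescribing one pair of words, so
as to avoid a test for the empty sequence, is the idea of the modified Post
problem, which Spies and Forster \cite{SF} use to simplify Huet's proof. What
this note adds is the observation that Dowek's device can carry a whole
derivation, so that no unification problem is needed.

\section{The Calculi of the Cube}

\begin{definition}
A {\it term} is a {\it sort} ($\Prop$ or $\Type$), a variable, an application
$(t~t')$, an abstraction $[x:A]t$ or a product $(x:A)B$. The last is written
$A\ra B$ if $x$ is not free in $B$. Bound variables are renamed whenever
necessary. The sign $=$ between terms stands for $\beta\eta$-equivalence. A term
is {\it normal} if it has no $\beta$-redex. It is {\it atomic}, with {\it head}
$x$, if it is $(x~r_1\dots r_k)$ where $k\geq 0$ and $x$ is a variable or a sort.
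\end{definition}

\begin{definition}
The judgement $\Gamma\vdash t:T$ is that of Barendregt's cube \cite{Barendregt},
with $\beta\eta$-equivalence in the conversion rule. The eight calculi differ
only in the pairs of sorts $\langle s,s'\rangle$ allowed in the rule
$$\frac{\Gamma\vdash A:s\qquad\Gamma[x:A]\vdash B:s'}{\Gamma\vdash(x:A)B:s'}.$$
The pair $\langle\Prop,\Prop\rangle$ is always allowed. The optional pairs are
$\langle\Prop,\Type\rangle$ ({\it dependent types}),
$\langle\Type,\Prop\rangle$ ({\it polymorphism}) and
$\langle\Type,\Type\rangle$ ({\it type constructors}).
\end{definition}

Like the original proof, ours uses the basic metatheory of these calculi
(see \cite{Barendregt} for $\beta$, and \cite{Geuvers92,Geuvers93} for
$\beta\eta$).

\begin{enumerate}
\item[(A)] Typing is preserved by weakening and by well-typed substitution.
Types are unique up to equivalence. Every well-typed term is equivalent to a
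normal term of the same type.
\item[(B)] Equivalent atomic terms have the same head, the same number of
arguments, and equivalent arguments. Equivalent products have equivalent domains
and codomains. No atomic term is equivalent to a product.
\item[(C)] Up to equivalence, the type of a variable is its declared type, the
type of an abstraction is a product, and the type of a product or a sort is a
sort. If $(t~r)$ has type $T$, then $t:(y:A)B$, $r:A$ and $T=B[y\la r]$ for some
$A$ and $B$.
\end{enumerate}

They give the usual description of normal terms of atomic type.

\begin{proposition}\label{normal}
Let $t$ be a normal term of type $T$, where $T$ is atomic and its head is a
variable. Then $t$ is $(x~r_1\dots r_k)$ for some variable $x$. Suppose that $x$
is declared with type $(y_1:A_1)\dots(y_l:A_l)B$, where $B$ is atomic and its
head is not one of the $y_j$. Then $k=l$, each $r_j$ has type
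$A_j[\vec y\la\vec r\,]$, and $T=B[\vec y\la\vec r\,]$.
\end{proposition}

\begin{proof}
Write $t$ as $(x~r_1\dots r_k)$ where $x$ is not an application. If $x$ were an
abstraction, normality would give $k=0$, and $T$ would be equivalent to a
product. If $x$ were a product or a sort, then a sort would be equivalent to $T$
(if $k=0$) or to a product (if $k>0$). So $x$ is a variable, by (B).

By induction on $j\leq\min(k,l)$, using (A)--(C), the term $r_j$ has the stated
type and $(x~r_1\dots r_j)$ has the corresponding instance of
$(y_{j+1}:A_{j+1})\dots(y_l:A_l)B$ as its type. If $k<l$, then $T$ is equivalent
to a product. If $k>l$, then so is an instance of $B$ that is still atomic. Both
contradict (B). Hence $k=l$, and $T=B[\vec y\la\vec r\,]$ by uniqueness of types.
\end{proof}

\section{Quantified Contexts and Matching}

The notions of this section are those of \cite{Dowek91}.

\begin{definition}
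In a {\it quantified context}, each declaration is marked as {\it universal}
($\forall$) or {\it existential} ($\exists$). A term is {\it closed} if its free
variables are universal and their types are, recursively, closed.
\end{definition}

\begin{definition}
The {\it order} $o(T)$ of a normal type is computed as follows. An atomic type
has order $1$ if its head is a universal variable and $\infty$ if its head is an
existential variable, and $o(\Prop)=2$. The order of $(y:A)B$ is
$\max\{1+o(A),o(B)\}$, where $y$ counts as existential in $B$.
\end{definition}

\begin{definition}
A {\it matching problem} $\langle\Gamma,t_1,t_2\rangle$ consists of a quantified
context and two terms of the same type in it, with $t_2$ closed. A
{\it well-typed substitution} $\sigma$ fixes the universal variables. From left
to right, it replaces each declaration $\exists x:T$ by a possibly empty list of
existential declarations, and $x$ by a term that has type $\sigma T$ in the
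context obtained so far, which must be well-formed. It is a {\it solution} if
$\sigma t_1=t_2$.
\end{definition}

We shall only meet contexts $\Gamma=\Sigma[\exists f:F]$ in which all of $\Sigma$
is universal. A solution is then a list $\gamma$ of existential declarations and
a term $M$ such that
$$\Sigma\gamma\vdash M:F\qquad\mbox{and}\qquad t_1[f\la M]=t_2.$$
Nothing restricts the types declared in $\gamma$, beyond being well-formed.

\section{Undecidability Proofs}

\begin{definition}
Fix pairs $(u_1,v_1),\dots,(u_n,v_n)$ of words over $\{a,b\}$. A pair of words
$(p,q)$ is {\it completable} if, for some $k\geq0$ and some indices
$i_1,\dots,i_k$, the words $u_{i_k}\dots u_{i_1}p$ and $v_{i_k}\dots v_{i_1}q$
are equal.
\end{definition}

Post's theorem \cite{Post} says that no algorithm decides, given the
$(u_i,v_i)$, whether $u_{j_1}\dots u_{j_m}=v_{j_1}\dots v_{j_m}$ for some
nonempty sequence of indices. Such a sequence exists exactly when one of the $n$
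pairs $(u_j,v_j)$ is completable. We therefore have the following form of the
theorem.

\begin{proposition}[Post]\label{post}
No algorithm decides, given $(u_1,v_1),\dots,(u_n,v_n)$ and $(p,q)$, whether
$(p,q)$ is completable.
\end{proposition}

\begin{theorem}[Dowek]\label{main}
In each calculus of the cube with dependent types, it is undecidable whether a
matching problem whose existential variables have types of order at most three
has a solution. This holds already for problems with a single existential
variable, whose type is closed.
\end{theorem}

\begin{proof}
Given $(u_1,v_1),\dots,(u_n,v_n)$ and $(p_0,q_0)$, we compute a matching problem
that is solvable exactly when $(p_0,q_0)$ is completable. Let
\begin{align*}
\Sigma=[\,&\forall U:\Prop;\ \forall a:U\ra U;\ \forall b:U\ra U;\ \forall z:U;\\
&\forall P:U\ra\Prop;\ \forall c:(P~z)\,].
\end{align*}
For a word $w$ and a term $r$, let $w\cdot r$ be the result of applying the
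letters of $w$ to $r$; for instance $ab\cdot r$ is $(a~(b~r))$. Write
$\overline w$ for $w\cdot z$. Then $u\cdot\overline w$ is $\overline{uw}$, and by
(B) we have $\overline p=\overline q$ only if $p$ and $q$ are the same word.

Abbreviate $(P~(h~r~r'))$ to $Q(r,r')$. Let $\Delta$ be the list of $n+2$
declarations on the left below, where $1\leq i\leq n$, and define the three terms
on the right:
$$\begin{array}{l@{\qquad}l}
h:U\ra U\ra U & H=[x:U][y:U]z\\[3pt]
e:(x:U)\,Q(x,x) & E=[x:U]c\\[3pt]
g_i:(x:U)(y:U)\,Q(u_i\cdot x,v_i\cdot y)\ra Q(x,y) & G=[x:U][y:U][d:(P~z)]d.
\end{array}$$
Write $(\Delta)T$ and $[\Delta]t$ for the iterated product and abstraction over
$\Delta$. The matching problem has the context
$$\Gamma=\Sigma[\exists f:F],\qquad\mbox{where}\quad
F=(\Delta)\,Q(\overline{p_0},\overline{q_0}),$$
and the equation
$$(f~H~E~\underbrace{G\dots G}_{n})=c.$$

The type of $P$ is formed with the pair $\langle\Prop,\Type\rangle$, and all the
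other products with $\langle\Prop,\Prop\rangle$. Once $h$ is replaced by $H$,
every $Q(r,r')$ reduces to $(P~z)$. So $E$ and $G$ have the types expected by
$f$, and both sides of the equation have type $(P~z)$. The terms $c$ and $F$ are
closed. Since $U$ and $P$ are universal, each type in $\Delta$ has order $2$, and
$F$ has order $3$.

Let $\theta$ replace $h$ by $H$, $e$ by $E$ and each $g_i$ by $G$. Note that
\begin{equation}\label{erase}
\theta(e~r)=c\qquad\mbox{and}\qquad\theta(g_i~r~r'~t')=\theta t'.
\end{equation}

\medskip

\noindent{\it Claim. Let $\Sigma\gamma$ be well-formed. A pair $(p,q)$ is
completable if and only if there is a term $t$ such that
$\Sigma\gamma\Delta\vdash t:Q(\overline p,\overline q)$ and $\theta t=c$.}

\medskip

Suppose that $i_1,\dots,i_k$ completes $(p,q)$. We build $t$ by induction on $k$.
If $k=0$, take $(e~\overline p)$. Otherwise take
$(g_{i_1}~\overline p~\overline q~t')$, where $t'$ is the term obtained for
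$(u_{i_1}p,v_{i_1}q)$. In both cases $t$ has the required type, and
$\theta t=c$ by (\ref{erase}).

Conversely, let $t$ be given. By (A) we may take it normal, and we argue by
induction on its size, for all $p$ and $q$ at once. By Proposition~\ref{normal},
the head of $t$ is a variable, and there are four cases.

\begin{itemize}
\item The head is $e$. Then $t$ is $(e~r)$ and
$Q(r,r)=Q(\overline p,\overline q)$. By (B), $\overline p=r=\overline q$. So $p$
and $q$ are the same word, and $(p,q)$ is completable.

\item The head is $g_i$. Then $t$ is $(g_i~r~r'~t')$, where $t'$ has type
$Q(u_i\cdot r,v_i\cdot r')$ and $Q(r,r')=Q(\overline p,\overline q)$. By (B),
$r=\overline p$ and $r'=\overline q$, so $t'$ has type
$Q(\overline{u_ip},\overline{v_iq})$. By (\ref{erase}), $\theta t'=c$. By
induction $(u_ip,v_iq)$ is completable, and hence so is $(p,q)$.

\item The head is $h$. Then $U=Q(\overline p,\overline q)$, contrary to (B).

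\item The head is declared in $\Sigma\gamma$. Then $\theta t$ is atomic, with the
same head and the same number of arguments as $t$. As $\theta t=c$, the term $t$
is $c$ itself. Comparing types gives $(P~z)=(P~(h~\overline p~\overline q))$, so
$z=(h~\overline p~\overline q)$, contrary to (B).
\end{itemize}

This proves the claim. If $(p_0,q_0)$ is completable, the claim with $\gamma$
empty provides a term $t$, and $M=[\Delta]t$ is a solution, since it has type $F$
and $(M~H~E~G\dots G)=\theta t=c$. In the other direction, let $\gamma$ and $M$
be a solution, with the variables of $\Delta$ named apart from those of $\gamma$.
The term $t=(M~h~e~g_1\dots g_n)$ has type $Q(\overline{p_0},\overline{q_0})$ in
$\Sigma\gamma\Delta$, and $\theta t=(M~H~E~G\dots G)=c$. So $(p_0,q_0)$ is
completable. The theorem now follows from Proposition~\ref{post}.
\end{proof}

The second theorem of \cite{Dowek91}, on third order matching with type
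constructors alone, was withdrawn in the erratum to that note. The erratum gives
the following corrected statement, which our construction also proves.

\begin{theorem}[Bezem and Springintveld]\label{poly}
In each calculus of the cube with both polymorphism and type constructors, it is
undecidable whether a matching problem whose existential variables have types of
order at most four has a solution.
\end{theorem}

\begin{proof}
In the construction above, delete the declaration of $U$ and write $\Prop$ for
$U$ everywhere. The types of $a$, $b$, $P$ and $h$ are now formed with
$\langle\Type,\Type\rangle$. The products over $x$, $y$ and $h$ in $F$, and those
over $x$ and $y$ in the types of $E$ and $G$, are formed with
$\langle\Type,\Prop\rangle$. The remaining products use
$\langle\Prop,\Prop\rangle$. Each $Q(r,r')$ still has order $1$, whereas $\Prop$
has order $2$. So each type in $\Delta$ has order $3$, and $F$ has order $4$. The
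claim, its proof and the last paragraph of the proof of Theorem~\ref{main} apply
word for word.
\end{proof}

\section*{Conclusion}

Theorem~\ref{main} covers $\lambda P$, $\lambda P2$,
$\lambda P\underline\omega$ and the Calculus of Constructions at order three, and
Theorem~\ref{poly} adds $\lambda\omega$ at order four. The equations used are
interpolation equations: the only unknown occurs once, is applied to closed
terms, and is equated to a constant. No $\eta$-step is needed, so the proofs
also hold when equivalence is $\beta$-equivalence.

Beyond the basic metatheory, the argument uses Post's theorem and one induction
on normal terms. Hilbert's tenth problem, the coding of multiplication in second
order unification and its transfer to the cube are no longer needed. One could
also avoid arithmetic by putting Huet's unification problems in place of
Goldfarb's in the original proof. That would still take two reductions, each with
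its own unknown and its own analysis of normal solutions. Here a single analysis
both excludes the unintended solutions and reads off the solution of the Post
problem.

\end{document}
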